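# Domain Reduction for Nonconvex Regression on Random Data: Exponential Limits and Polynomial-Time Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract** Maximum-likelihood linear regression is a nonconvex problem when the noise density is not log-concave. Bunin observed, in a two-parameter example, that domain reduction nearly solves it unaided once data are plentiful. This paper studies the effect for $n$ parameters and $N$ random data, assuming a known smooth noise law with Gaussian-type tails and isotropic sub-Gaussian regressors. For fixed $n$ and large $N$, reduction with termwise convex envelopes converges linearly under an explicit condition, and stalls once $n$ exceeds a ratio determined by the noise. For Gaussian regressors, adding branching still leaves at least $(c\min\{n,\log(N/n)\})^{n/2}$ relaxations to be built. The main result is that polynomial underestimators remove this obstacle. They allow an $\varepsilon$-global minimum to be found and certified in a number of real operations polynomial in $n$, $N$ and $\log(1/\varepsilon)$. The method never returns a wrong answer, and succeeds with any prescribed probability once $N$ exceeds a polynomial in $n$. Both exponents depend on the noise and the sub-Gaussian constant. For Gaussian regressors, a univariate moment problem gives an integer $q$ for which order $n^q\log n$ data suffice. When $q\ge2$, and outside a borderline case, this exponent is optimal among low-degree statistics.

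**Keywords** Domain reduction · Complete global optimization methods · Nonconvex regression · Average-case complexity · Polynomial underestimators

## 1 Introduction

This paper concerns the maximum-likelihood regression problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1N\sum_{i=1}^N\ell(y_i-u_i^Tx), \tag{1}$$

whose data are generated as $y_i=u_i^Tx^\circ+v_i$ and whose optimal value is denoted by $f^*$. The aim is that of complete global optimization: to return a point together with a proof, valid for the data at hand, that no point is better by more than $\varepsilon$.

Three assumptions describe the data:

- **A1.** The $v_i$ are independent with known density $e^{-\ell}$. Here $\ell\in C^3$, $|\ell''|,|\ell'''|\le M$, and $\ell(r)\ge a_1r^2-a_0$ with $a_1>0$.
- **A2.** $\ell$ is not convex.
- **A3.** The $u_i$ are independent copies of a vector $u$, independent of the noise. They satisfy $\mathbb E\,uu^T=I$ and $(\mathbb E|u^Tw|^k)^{1/k}\le\sigma\sqrt k$ for all unit $w$ and $k\ge1$, where $\sigma\ge1$.

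Every finite Gaussian mixture satisfies A1. Assumption A2 is needed only in Section 3. Since $u$ need not be centered, A3 allows an intercept. The regressors are called *Gaussian* if $u\sim\mathcal N(0,I)$.

The starting point is Example 10 of Bunin [4], where a line is fitted under bimodal noise by extended reverse convex programming. From 50 data points onward, the active-set search was hardly entered, because domain reduction had already closed the gap. No theory was given, which leaves open whether abundant data can free complete methods from the curse of dimensionality.

Domain reduction is central to branch-and-reduce solvers [16], and its iterated form is analyzed deterministically in [5,6]. The role of the second-order relaxation error is known from the cluster problem [19]. Recent complete estimation methods still rely on branching [12,14], while semidefinite relaxations of related estimation problems have been found tight in experiments [20]. On the statistical side, Mei, Bai and Montanari [13] show that local descent finds the minimum of certain nonconvex regressions with high probability, but this gives no proof for a given data set. Average-case guarantees for branch-and-bound are known for certain random integer programs [7].

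The contributions are the following.

- **Envelopes work only in low dimension.** For fixed $n$ and $N\to\infty$, Theorem 1 gives a condition for linear convergence of iterated reduction with the best possible cost cut. It also shows that the iteration stalls whenever $n>\mathbb E\ell''_+(v)/\mathbb E\ell''_-(v)$, where the subscripts denote positive and negative parts.
- **Branching does not repair this.** For Gaussian regressors and large $N/n$, every method that bounds by termwise envelopes needs exponentially many relaxations (Theorem 2).
- **A polynomial complete method exists.** Under A1 and A3, Problem (1) is solved and certified in polynomial time, without branching, with high probability once $N$ exceeds a polynomial in $n$ (Theorem 3). The exponents depend on $\ell$ and $\sigma$ but not on $\varepsilon$. This is the main result.
- **The data requirement has an integer exponent.** For Gaussian regressors, Theorems 4 and 5 identify it, apart from a borderline case. The lower bound covers a restricted class of statistics and is not a statement about all algorithms.

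Several tools are borrowed. Certifying near-optimality through moments and sandwiching polynomials is the idea behind testable learning [11,15], where the degree grows with the requested accuracy. Here the polynomials only have to shrink the domain to a ball of constant radius, so their degree stays fixed. Certified moment bounds come from [2,8]. The lower bound combines planting arguments for certification [1], hidden-direction moment matching [9,10] and the samplewise degree of [3].

Section 2 collects preliminaries, and Section 3 treats convex envelopes. Section 4 develops the polynomial method, whose data requirement is the subject of Section 5. Examples and open questions follow in Sections 6 and 7.

## 2 Preliminaries

Write $r_i(x)=y_i-u_i^Tx$. The average over the data is denoted by $\operatorname{Av}$, with the index $i$ suppressed. The symbol $g$ denotes an independent standard normal scalar, $B(x,R)$ a closed ball, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

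An arbitrary failure probability $\alpha\in(0,1)$ is fixed, and *with high probability* means with probability at least $1-\alpha$. When boundedly many events are combined, $\alpha$ is divided among them. Constants $c,C$ may depend on $\ell,\sigma,\alpha$ and on fixed tolerances and degrees. Outside Theorem 1 they do not depend on $n$. The standard concentration inequalities and Sudakov's inequality are used as in [18].

Integration by parts gives

$$\mathbb E\ell'(v)=0,\qquad J:=\mathbb E\ell''(v)=\mathbb E\ell'(v)^2>0. \tag{2}$$

Let $G(s)=\mathbb E\ell(v-s)$ and $G_0=G(0)$. The difference $G(s)-G_0$ is a Kullback–Leibler divergence, so it is positive for $s\ne0$. Since $G''(0)=J$ and $G$ grows quadratically, there is $c_0>0$ with

$$G(s)\ge G_0+c_0s^2\qquad\forall s\in\mathbb R. \tag{3}$$

By A1 and the inequality $(p-s)^2\ge s^2/2-p^2$, there is $T\ge1$, depending only on $\ell$, such that for any data and any center $\tilde x$,

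$$\operatorname{Av}uu^T\succeq\tfrac12I,\ \ \operatorname{Av}r(\tilde x)^2\le2\mathbb Ev^2+2\ \ \Longrightarrow\ \ f(x)\ge G_0+1\ \text{ for }\|x-\tilde x\|\ge T. \tag{4}$$

The *pilot estimate* of a data set is the least-squares point $(\operatorname{Av}uu^T)^{-1}\operatorname{Av}(y-\mathbb Ev)u$.

**Lemma 1 (Typical Data)** *Let $\eta\in(0,\frac12]$. If $N\ge Cn$, then with high probability:*

*(i) $\|\operatorname{Av}uu^T-I\|$, $|\operatorname{Av}v^2-\mathbb Ev^2|$, $|f(x^\circ)-G_0|$ and $\|\nabla f(x^\circ)\|$ are all at most $\eta$;*

*(ii) the pilot estimate lies within $C'\sqrt{n/N}$ of $x^\circ$, with $C'$ independent of $\eta$;*

*(iii) $f(x)\ge G_0+\min\{c_0\|x-x^\circ\|^2,1\}-\eta$ for all $x$.*

*If $N\ge Cn\log2n$ and $\psi$ is a fixed $M$-Lipschitz function with $|\psi|\le M$, then also:*

*(iv) $\|\operatorname{Av}\psi(r(x))uu^T-\mathbb E\psi(v)\,I\|\le\eta+8M\sigma^3\|x-x^\circ\|$ for all $x\in B(x^\circ,1)$.*

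*Proof* The first bound in (i) follows from Bernstein's inequality for $(u^Tw)^2$ on a $\frac14$-net of the unit sphere. The vectors $\operatorname{Av}\ell'(v)u$ and $\operatorname{Av}(v-\mathbb Ev)u$ have mean zero and expected squared norm at most $Cn/N$. Chebyshev's inequality then gives the rest of (i), and (ii).

For (iii), implication (4) covers $\|x-x^\circ\|\ge T$. On $B(x^\circ,T)$, part (i) gives $\|\nabla f\|\le1+2MT$, so it suffices to control $f$ on a net of $C^n$ points. The noise is sub-Gaussian by A1. Hence at each net point $f$ is an average of sub-exponential variables, with mean $\mathbb EG(u^T(x-x^\circ))\ge G_0+c_0\|x-x^\circ\|^2$. Bernstein's inequality and a union bound give (iii).

For (iv), fix $x$ and a unit $w$. The variable $\psi(r(x))(u^Tw)^2$ is sub-exponential, and by Hölder's inequality its mean is within $M(2\sigma)^3\|x-x^\circ\|$ of $\mathbb E\psi(v)$. The matrix in (iv) is Lipschitz in $x$ with constant $M\operatorname{Av}\|u\|^3$, which is at most $Cn^{3/2}$ with high probability. A net of $\exp(Cn\log2n)$ pairs $(x,w)$ therefore suffices. □

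## 3 Domain Reduction with Convex Envelopes

Let $\ell_I$ be the convex envelope of $\ell$ on a compact interval $I$. For a compact convex set $K$, each $r_i(K)$ is such an interval, and one defines

$$f_K(x)=\frac1N\sum_{i=1}^N\ell_{r_i(K)}(r_i(x)),\qquad x\in K.$$

This is the strongest termwise convex relaxation available from bounds on the residuals. It is convex and continuous, and

$$K\subset K'\ \Longrightarrow\ f_{K'}\le f_K\le f\ \text{ on }K. \tag{5}$$

### 3.1 Reduction without Branching

Let $K_0$ be a fixed compact convex set with $x^\circ$ in its interior, and iterate

$$K_{j+1}=\{x\in K_j: f_{K_j}(x)\le f^*\}. \tag{6}$$

One round updates the residual bounds by $2N$ convex programs. This is the reduction routine of [4], idealized by exact envelopes and the best possible cost cut.

Put $J_\pm=\mathbb E\ell''_\pm(v)$, and note that $J_->0$ by A2. For $R>0$ and unit $w$, let

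$$\Psi(R,w)=\mathbb E\,\ell_{[v-R\|u\|,\;v+R\|u\|]}(v-Ru^Tw)-G_0 .$$

**Theorem 1 (Convergence and Stalling)** *Assume A1–A3, fix $n$ and the law of $u$, and let $N\to\infty$.*

*(i) Suppose $\inf_{R,w}\Psi(R,w)/R^2>0$. Then $nJ_-<J_+$. For every $\lambda\in(\sqrt{nJ_-/J_+},1)$ there is $C$ such that, with probability tending to one, (1) has a unique minimizer $x^*$ and*

$$K_j\subset B(x^*,C\lambda^j),\qquad \min f_{K_j}\ge f^*-C\lambda^{2j}\qquad\forall j.$$

*(ii) Suppose $B(x^\circ,R)\subset K_0$ and $\Psi(R,w)<0$ for all unit $w$. Then there is $c>0$ such that, with probability tending to one, $K_j\supset B(x^\circ,R)$ and $\min f_{K_j}\le f^*-c$ for all $j$. Such an $R$ exists whenever $nJ_->J_+$.*

*Proof* Taking envelopes on a fixed interval does not increase uniform distances. Comparing $\ell$ with its Taylor quadratic at $r$ gives, for $|s|\le h$,

$$\Big|\ell_{[r-h,r+h]}(r+s)-\ell(r)-\ell'(r)s-\tfrac12\ell''_+(r)s^2+\tfrac12\ell''_-(r)h^2\Big|\le\tfrac M6h^3. \tag{7}$$

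By (2) and A3, it follows that $\Psi(R,w)=\frac12(J_+-nJ_-)R^2+O(R^3)$ uniformly in $w$. This proves the first claim of (i) and the last claim of (ii).

For $\|z\|\le1$, let $\Theta(R,z)=\mathbb Ef_{B(x^\circ,R)}(x^\circ+Rz)$, so that $\Theta=G_0+\Psi$ when $\|z\|=1$. A term with $u\ne0$ is the envelope of $s\mapsto\ell(v+R\|u\|s)$ on $[-1,1]$, evaluated at $-u^Tz/\|u\|$. Each term is therefore continuous in $(R,z)$ and bounded by $C(1+v^2+R^2\|u\|^2)$. So $\Theta$ is continuous, and for each fixed $R$ the law of large numbers holds uniformly in $z$.

By Lemma 1, $f^*\to G_0$ and all minimizers tend to $x^\circ$ in probability. Once they lie in $K_0$, they lie in every $K_j$ by (5). The statements about the data below hold with probability tending to one.

(ii) Since $\Theta(R,\cdot)$ is convex, it is at most $G_0-2c$ on the unit ball for some $c>0$. Thus $f_{B(x^\circ,R)}\le f^*-c$ throughout $B(x^\circ,R)$. By (5) and induction, no point of this ball is ever removed, and the gap remains.

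(i) Choose $\rho>0$ with $nJ_-+M\rho\,\mathbb E\|u\|^3<\lambda^2J_+$, and $R_0\ge\rho$ with $K_0\subset B(x^\circ,R_0)$. By compactness there are $\tau\in(0,1)$ and $c>0$ such that $\Theta(R,z)\ge G_0+c$ for $\rho\le R\le R_0$ and $\tau\le\|z\|\le1$.

Apply this at the finitely many radii $\tau^jR_0\ge\rho$. By (5), each round shrinks the enclosing radius by the factor $\tau$. After a bounded number of rounds, $K_j\subset B(x^\circ,\rho)\subset B(x^*,2\rho)$, where $x^*$ is any minimizer.

Now suppose $K_j\subset B(x^*,R)$ with $R\le2\rho$. From (5), (7) and $\nabla f(x^*)=0$,

$$f_{K_j}(x^*+\delta)\ge f^*+\tfrac12\delta^T\big[\operatorname{Av}\ell''_+(r(x^*))uu^T\big]\delta-\tfrac12R^2\operatorname{Av}\ell''_-(r(x^*))\|u\|^2-\tfrac M6R^3\operatorname{Av}\|u\|^3 .$$

Since $\ell''_\pm$ are Lipschitz and $x^*\to x^\circ$, the three averages tend to $J_+I$, $nJ_-$ and $\mathbb E\|u\|^3$. The choice of $\rho$ then gives $K_{j+1}\subset B(x^*,\lambda R)$ and $\min f_{K_j}\ge f^*-CR^2$. Induction proves the rates. Uniqueness follows because all minimizers lie in every $K_j$. □

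For Gaussian regressors, $\Psi$ does not depend on $w$ and is nonincreasing in $n$, since a longer interval lowers the envelope. The infimum of $\Psi/R^2$ is positive for $n=1$ by (3), and negative for $n>J_+/J_-$. For a large enough $K_0$, Theorem 1 thus describes a transition at a critical dimension, and leaves open only the dimensions where this infimum is zero.

### 3.2 Reduction with Branching

**Definition 1 (Envelope Certificate)** An *$\varepsilon$-certificate* for a set $X$ is a finite family of compact convex sets such that every $x\in X$ lies in a member $K$ with $f_K(x)\ge f^*-\varepsilon$.

Consider a branch-and-reduce run with convex nodes that discards points only through termwise convex underestimators. Every point is either removed in a reduction round or ends in a fathomed node. The domains on which relaxations were built therefore form a certificate, whatever the branching rule.

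**Theorem 2 (Size of Envelope Certificates)** *Assume A1 and A2, with Gaussian regressors. There are $t,\varepsilon>0$ depending only on $\ell$, and $c>0$, with the following property. For all $N\ge n$, with high probability, every $\varepsilon$-certificate for a set containing $B(x^\circ,t)$ has at least*

$$\big(c\min\{n,\log(N/n)\}\big)^{n/2}$$

*members.*

*Proof* By A2 there is $h>0$ for which

$$D(r)=\big(\ell(r)-\tfrac12\ell(r-h)-\tfrac12\ell(r+h)\big)_+$$

is not identically zero. One has $0\le D\le Mh^2/2$, and $\ell_I(r)\le\ell(r)-D(r)$ whenever $I\supset[r-h,r+h]$. Put $\varepsilon=\mathbb ED(v)/5>0$. By continuity, fix $t>0$ such that $\mathbb E(\ell-D)(v-sg)\le G_0-4\varepsilon$ for $0\le s\le t$.

Let $m\ge2$ and $\beta\in(0,1)$ be chosen below. By volume comparison, $B(0,t)$ contains a set $Z$ of $\lceil\beta^{-n}\rceil$ points at mutual distance at least $\beta t$. For an $m$-element set $S\subset Z$ and $z\in S$, consider the event

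$$\mathcal E=\Big\{\max_{s\in S}u^T(s-z)\ge h,\ \ \min_{s\in S}u^T(s-z)\le-h\Big\}.$$

By Sudakov's inequality, the maximum has mean at least $c_1\beta t\sqrt{\log m}$. It is also a $2t$-Lipschitz function of $u$. Take $\beta=C_1/\sqrt{\log m}$ with $C_1$ large. Gaussian concentration and symmetry then give $\frac12Mh^2\,\mathbb P(\mathcal E^c)\le\varepsilon$. Consequently,

$$W_{S,z}=\ell(v-u^Tz)-D(v-u^Tz)\mathbf 1_{\mathcal E}$$

has mean at most $G_0-3\varepsilon$. Its sub-exponential norm is bounded, so $\operatorname{Av}W_{S,z}\le G_0-2\varepsilon$ except with probability $2e^{-c_2N}$.

There are at most $m|Z|^m\le e^{Cnm^2}$ pairs $(S,z)$. Set $m=\lfloor\min\{c_3\sqrt{N/n},\,2^n\}\rfloor$ with $c_3$ small. The claim is trivial, for small $c$, unless $\min\{n,\log(N/n)\}$ exceeds a large constant. One may therefore assume that $m\ge2$, that $\beta<1$, and that $\log m\ge\frac13\min\{n,\log(N/n)\}$. With high probability the bound on $\operatorname{Av}W_{S,z}$ then holds for all pairs, and $f^*>G_0-\varepsilon$ by Lemma 1.

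Suppose a member $K$ contains at least $m$ points of $x^\circ+Z$, and let $x^\circ+z$ be any of them. Choose $S\ni z$ with $x^\circ+S\subset K$. For each data point in $\mathcal E$, the interval $r_i(K)$ extends at least $h$ on both sides of $r_i(x^\circ+z)$. Hence

$$f_K(x^\circ+z)\le\operatorname{Av}W_{S,z}<f^*-\varepsilon .$$

So each member serves fewer than $m$ points of $x^\circ+Z$, and at least $\beta^{-n}/m\ge(2\beta)^{-n}$ members are needed. □

## 4 Domain Reduction with Polynomial Underestimators

An envelope pays separately for the negative curvature of every term, although (2) shows that the average curvature is positive. Nonconvex polynomial underestimators can be added first and bounded afterwards, which preserves this cancellation.

Cost is counted in real arithmetic operations, square roots, comparisons and evaluations of $\ell,\ell',\ell''$. Finitely many constants depending on $\ell$ and $\sigma$ are built into the algorithms.

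### 4.1 Tables of Underestimators

**Definition 2 (Table)** A *table of degree $k$* is a step function $r\mapsto p_r$ with finitely many steps. Its values are polynomials of degree at most $k$ with $p_r\le\ell$ on all of $\mathbb R$, and $p_r\equiv\min\ell$ for large $|r|$.

A table determines coefficient functions $b_d$, their means $\bar b_d=\mathbb Eb_d(v)$, and a *mean polynomial* $P$:

$$p_r(r-s)=\sum_{d=0}^kb_d(r)s^d,\qquad P(s)=\sum_{d=0}^k\bar b_ds^d .$$

For any data and any center $\tilde x$, with $r=r(\tilde x)$,

$$f(\tilde x+\delta)\ge\sum_{d=0}^k\operatorname{Av}b_d(r)(u^T\delta)^d\qquad\forall\delta. \tag{8}$$

Each $b_d$ is bounded and of bounded variation, and the noise density is bounded. Hence $\mathbb E|b_d(v-s)-b_d(v)|\le C|s|$, and for every fixed vector $\Delta$,

$$\mathbb E\big(b_d(v-u^T\Delta)-b_d(v)\big)^2\le C\|\Delta\|. \tag{9}$$

**Lemma 2 (Accurate Tables)** *For all $\eta>0$ and $A\ge1$, there are an even $k\ge4$ and a table of degree $k$ with*

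$$P(s)\ge G(s)-\eta\Big(1+s^2+\big(s/(A\sqrt k)\big)^k\Big)\qquad\forall s.$$

*Proof* Let $\vartheta$ be the probability density proportional to $(\sin z/z)^4$. It is even, has finite variance, and has Fourier transform supported in $[-4,4]$. Put $\ell_\tau(r)=\int\ell(r-\tau z)\vartheta(z)\,dz$. Since $|\ell''|\le M$, one can fix $\tau>0$ with $|\ell_\tau-\ell|\le\eta/4$.

The function $\ell_\tau''$ is bounded by $M$ and has spectrum in $[-4/\tau,4/\tau]$. Bernstein's inequality for band-limited functions gives

$$|\ell_\tau^{(k)}|/k!\le\beta_k:=M(4/\tau)^{k-2}/k!.$$

Choose an even $k\ge4$ with $2^k\beta_k(A\sqrt k)^k\le\eta/4$. This is possible because $k!$ outgrows $C^kk^{k/2}$.

For an integer $j$, let $\pi_j(z)$ be the Taylor polynomial of $\ell_\tau$ of degree $k-1$ at $j$, minus $\beta_k(z-j)^k+\eta/4$. Then

$$0\le\ell(z)-\pi_j(z)\le\eta/2+2\beta_k(z-j)^k\qquad\forall z.$$

Set $p_r=\pi_{\lfloor r\rfloor}$ for $|r|\le V$, and $p_r\equiv\min\ell$ otherwise. For $|v|\le V$,

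$$\ell(v-s)-p_v(v-s)\le\tfrac\eta2+2^k\beta_k(1+s^k)\le\tfrac{3\eta}4+\tfrac\eta4\big(s/(A\sqrt k)\big)^k .$$

For $|v|>V$ the difference is at most $C(1+v^2)(1+s^2)$. Its contribution to the mean is at most $\frac\eta4(1+s^2)$ once $V$ is large. □

### 4.2 The Algorithm

The following theorem of Diakonikolas, Hopkins, Pensia and Tiegel [8] is used. There is a universal $C_0$ such that, if a centered vector $u$ satisfies the moment bounds in A3, then

$$(C_0\sigma\sqrt j)^j\|w\|^j-\mathbb E(u^Tw)^j\ \text{ is a sum of squares in $w$ for every even }j. \tag{10}$$

Multiplying $u$ by an independent random sign shows that centering is unnecessary. Put

$$\sigma_1=C_0\sigma+2,\qquad\rho=\min\{\tfrac12,\ J/(64M\sigma_1^3)\}.$$

The algorithm calls a subroutine, which comes with a constant margin $\mu\in(0,1]$.

**Algorithm 1 (Certified Regression)**

Input: the data and $\varepsilon\in(0,\frac12)$. Output: a point, or failure if a pilot estimate is undefined or any check fails.

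1. Split the data into two halves, with objectives $f_1$ and $f_2$. Let $\tilde x_1$ be the pilot estimate of the second half and $\tilde x_2$ that of the first.
2. For each half $h$, average over that half and put $r=r(\tilde x_h)$. Check that $\frac12I\preceq\operatorname{Av}uu^T\preceq2I$ and $\operatorname{Av}r^2\le2\mathbb Ev^2+2$. Call the subroutine, which either fails or proves

$$\operatorname{Av}(u^Tw)^4\le(2\sigma_1)^4\ \text{ for }\|w\|=1,\qquad f_h(x)\ge G_0+\mu\ \text{ for }\rho\le\|x-\tilde x_h\|\le T. \tag{11}$$

3. Check that $\|\tilde x_1-\tilde x_2\|\le\rho$, that $f(\tilde x_1)<G_0+\mu$, and that $\nabla^2f(\tilde x_1)\succeq\frac J2I$.
4. Reduce the domain to $B(\tilde x_1,2\rho)$. Take $\lceil C\log(1/\varepsilon)\rceil$ projected gradient steps on it, with step size $1/(2M)$, and return the last iterate.

**Lemma 3 (Correctness)** *For arbitrary data, any point returned by Algorithm 1 satisfies $f(x)\le f^*+\varepsilon$. Under A1 and A3 with $N\ge Cn\log2n$, all checks outside the subroutine pass with high probability.*

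*Proof* The function $f$ is a convex combination of $f_1$ and $f_2$. If $x$ is at distance at least $\rho$ from both pilots, then (4) and (11) give $f(x)\ge G_0+\mu>f(\tilde x_1)$. So $f^*$ is attained in $B(\tilde x_1,2\rho)$.

By (11) and Hölder's inequality, $\nabla^2f$ is Lipschitz with constant $8M\sigma_1^3$. Thus $\frac J4I\preceq\nabla^2f\preceq2MI$ on this ball, and projected gradient descent converges at a known linear rate. The second claim follows from Lemma 1, applied to the full data and to each half, with $\psi=\ell''$. □

For the first subroutine, take $\mu=\min\{1,c_0\rho^2/8\}$ and $\eta=\min\{c_0/2,\mu/3\}$, and use the table of Lemma 2 with $A=\sigma_1T$.

**Subroutine A (Sub-Gaussian Regressors)**

1. For $j\in\{4,k\}$, search for a symmetric matrix $S_j\preceq(\sigma_1\sqrt j)^jI$ such that $(w^{\otimes j/2})^TS_j\,w^{\otimes j/2}=\operatorname{Av}(u^Tw)^j$ identically in $w$. Fail if none is found within a fixed polynomial budget.
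2. For $d=0,\dots,k$, check that $\|\operatorname{Av}(b_d(r)-\bar b_d)u^{\otimes d}\|_F\le\eta/((k+1)T^k)$.

**Theorem 3 (Certified Global Optimum in Polynomial Time)** *Fix $\ell$ satisfying A1 and fix $\sigma$. Let $k=k(\ell,\sigma)$ be the degree chosen above, and run Algorithm 1 with Subroutine A.*

*(i) On every data set, the cost is polynomial in $n$, $N$ and $\log(1/\varepsilon)$, and the result is either failure or a point with $f(x)\le f^*+\varepsilon$.*

*(ii) If the data satisfy A1 and A3 and $N\ge Cn^{2k+1}$, then with high probability there is no failure.*

*Proof* (i) All tensors have polynomial size, and the semidefiniteness checks are done by elimination. It remains to show that the subroutine proves (11).

Step 1 gives $\operatorname{Av}(u^Tw)^j\le(\sigma_1\sqrt j)^j$ for unit $w$ and $j\in\{4,k\}$. Let $\rho\le\|\delta\|\le T$. By (8), Step 2, Lemma 2 and (3),

$$f_h(\tilde x_h+\delta)\ge\operatorname{Av}P(u^T\delta)-\eta\ge G_0+(c_0-\eta)\operatorname{Av}(u^T\delta)^2-3\eta\ge G_0+\tfrac14c_0\rho^2-3\eta\ge G_0+\mu .$$

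(ii) Consider Step 1. By (10), the form appearing there equals $(w^{\otimes j/2})^TQ\,w^{\otimes j/2}$ for some $Q\succeq0$ supported on symmetric tensors. With $z=u^{\otimes j/2}$, the matrix

$$S_j=(C_0\sigma\sqrt j)^jI-Q+(\operatorname{Av}zz^T-\mathbb Ezz^T)$$

satisfies the required identity. The last bracket has expected squared Frobenius norm at most $Cn^j/N$, so its norm is at most 1 with high probability. The matrix inequality then holds with slack at least 1.

For standard Gaussian $w$ and a symmetric tensor $Y$, one has $\mathbb E\langle Y,w^{\otimes j/2}\rangle^2\ge\|Y\|_F^2$, as is seen from the top Hermite component. Averaging the form over $w$ therefore gives $\operatorname{tr}Q\le Cn^{j/2}$. So, within the affine space defined by the identity, the feasible set contains a unit ball at polynomial distance from the origin. The ellipsoid method finds a solution within a polynomial budget.

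For Step 2, condition on the other half of the data. This fixes $\Delta=\tilde x_h-x^\circ$, with $\|\Delta\|\le C\sqrt{n/N}$ by Lemma 1. The terms are then independent, with $r=v-u^T\Delta$. By the independence of $u$ and $v$, (9) and the Cauchy–Schwarz inequality,

$$\|\mathbb E(b_d(r)-\bar b_d)u^{\otimes d}\|_F=\|\mathbb E(b_d(r)-b_d(v))u^{\otimes d}\|_F\le C\|\Delta\|^{1/2}n^{k/2}\le C(n^{2k+1}/N)^{1/4}.$$

The expected squared deviation of the average from this mean is at most $Cn^k/N$. So Step 2 passes with high probability, and Lemma 3 covers the remaining checks. □

## 5 How Many Data Are Needed

The regressors are Gaussian throughout this section. For an integer $q\ge1$ and $t>0$, define

$$\phi_q(v,t)=\sup\{\mathbb E_g\,p(v-tg):\ p\le\ell\text{ on }\mathbb R,\ \deg p\le2q\},\qquad\gamma_q=\inf_{t>0}\frac{\mathbb E\phi_q(v,t)-G_0}{t^2}.$$

The function $\phi_q$ is lower semicontinuous and lies between $\min\ell$ and $C(1+v^2+t^2)$. The numbers $\gamma_1\le\gamma_2\le\cdots$ depend on the noise alone. Also put

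$$\kappa_s(r)=2\int_0^1(1-z)\ell''(r+zs)\,dz,\qquad\kappa(r)=\inf_s\kappa_s(r).$$

Then $\kappa$ is $M$-Lipschitz, $|\kappa|\le M$, and

$$\ell(r+s)=\ell(r)+\ell'(r)s+\tfrac12\kappa_s(r)s^2\ge\ell(r)+\ell'(r)s+\tfrac12\kappa(r)s^2. \tag{12}$$

**Lemma 4 (The Numbers $\gamma_q$)** *Under A1, $\gamma_1=\frac12\mathbb E\kappa(v)$, and $\gamma_q>0$ for all large $q$.*

*Proof* Inequality (12) gives $\gamma_1\ge\frac12\mathbb E\kappa(v)$. Conversely, fix $s\ne0$. Let $X$ equal $s$ with probability $t^2/(s^2+t^2)$, and $-t^2/s$ otherwise. It has the same first two moments as $-tg$, so

$$\phi_1(v,t)\le\mathbb E_X\ell(v+X)\le\ell(v)+\frac{t^2}2\cdot\frac{\kappa_s(v)s^2+Mt^2}{s^2+t^2}.$$

The quotient $(\phi_1(v,t)-\ell(v))/t^2$ is thus at most $M/2$, and its upper limit as $t\to0$ is at most $\kappa(v)/2$. Fatou's lemma gives the reverse inequality.

For the second claim, Taylor's theorem and $|s|^3\le\frac12(ts^2+s^4/t)$ give $\mathbb E\phi_2(v,t)-G_0\ge\frac J2t^2-\frac M3t^3$. The quadratic in A1 gives $\mathbb E\phi_1(v,t)\ge a_1t^2-a_0$. These bounds settle all $t$ outside some interval $[t_0,A]$ with $t_0>0$ and $A\ge1$. On that interval, Lemma 2 and $\mathbb Eg^k\le k^{k/2}$ give

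$$\mathbb E\phi_{k/2}(v,t)-G_0\ge c_0t^2-\eta(2+t^2),$$

which is at least $c_0t^2/2$ for small $\eta$. □

### 5.1 Upper Bound

Let $\mathrm{He}_j$ be the $j$th monic Hermite polynomial. Let $H_j(u)$ be the symmetric tensor with $\langle H_j(u),w^{\otimes j}\rangle=\mathrm{He}_j(u^Tw)$ for unit $w$. For $j\ge1$ and any tensor $Y$, the standard Hermite identities give

$$\mathbb EH_j(u)=0,\qquad\mathbb E\langle H_j(u),Y\rangle^2\le j!\,\|Y\|_F^2,\qquad\|H_j(u)\|_F\le C(\|u\|^2+n)^{j/2}. \tag{13}$$

Below, $H_j(u)$ is arranged as an $n^{\lfloor j/2\rfloor}\times n^{\lceil j/2\rceil}$ matrix.

**Theorem 4 (Sufficient Amount of Data)** *Assume A1, Gaussian regressors and $\gamma_q>0$. There is an algorithm with property (i) of Theorem 3 that, with high probability, does not fail when $N\ge Cn^q\log2n$.*

*Proof* *Case $q\ge2$.* Algorithm 1 is used with a new subroutine and $\mu=\min\{1,\gamma_q\rho^2/3\}$.

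Fix $t\in[\rho,T]$. As a supremum of continuous functions, $\phi_q(\cdot,t)$ is the supremum of countably many of them. By monotone convergence, there are finitely many polynomials $p\le\ell$, among them the constant $\min\ell$, for which $\mathbb E_v\max_p\mathbb E_gp(v-tg)>G_0+2\mu$. The functions compared are polynomials in $v$, so the maximizer can be taken to be a step function of $v$.

Replacing the maximizer by $\min\ell$ for very large $|v|$ yields a table of degree $2q$ with

$$\mathbb EP(tg)>G_0+2\mu. \tag{14}$$

This inequality persists for nearby $t$, so finitely many tables serve all of $[\rho,T]$.

Let $\mathcal B$ consist of the coefficient functions of these tables and the constant 1. With $\eta$ a small constant, the subroutine checks that

$$|\operatorname{Av}b(r)-\mathbb Eb(v)|\le\eta,\qquad\|\operatorname{Av}b(r)H_j(u)\|\le\eta\qquad(b\in\mathcal B,\ 1\le j\le2q). \tag{15}$$

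The monomial $s^d$ equals $\mathbb Eg^d$ plus a fixed combination of $\mathrm{He}_1(s),\dots,\mathrm{He}_d(s)$. So (15) implies, for all unit $w$ and $d\le2q$,

$$|\operatorname{Av}b(r)(u^Tw)^d-\mathbb Eb(v)\,\mathbb Eg^d|\le C\eta .$$

Taking $b=1$ bounds the fourth moment. By (8) and (14), $f_h(\tilde x_h+tw)\ge G_0+2\mu-C\eta$. For small $\eta$ this proves (11).

To see that (15) is likely to hold, condition on the other half and put $\Delta=\tilde x_h-x^\circ$ as before. The first check follows from (9) and Chebyshev's inequality. For the second, let $Y_i=b(r_i)H_j(u_i)$. By (9) and (13),

$$\|\mathbb EY_i\|_F=\|\mathbb E(b(r)-b(v))H_j(u)\|_F\le C\|\Delta\|^{1/2}.$$

Both dimensions of $Y_i$ are at most $n^q$. Applying (13) to each column, and then to each row, gives $\|\mathbb EY_iY_i^T\|,\|\mathbb EY_i^TY_i\|\le Cn^q$. It also gives $\mathbb E\max_i\|Y_i\|^2\le C(n+\log N)^{2q}$.

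Tropp's inequality [17] states that a sum $Z$ of independent centered $d_1\times d_2$ matrices $Z_i$ satisfies

$$(\mathbb E\|Z\|^2)^{1/2}\le\big(\Lambda\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}\big)^{1/2}+\Lambda\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2},$$

where $\Lambda=4(1+2\lceil\log(d_1+d_2)\rceil)$. Therefore

$$\mathbb E\|\operatorname{Av}Y\|\le C\Big(\|\Delta\|^{1/2}+\sqrt{\frac{n^q\log2n}N}+\frac{(n+\log N)^q\log2n}N\Big).$$

The right side is arbitrarily small when $N/(n^q\log2n)$ is large. Markov's inequality and Lemma 3 finish this case.

*Case $q=1$.* Here $\mathbb E\kappa(v)>0$ by Lemma 4. For a sufficiently long and fine finite grid $\{s_j\}$, the function

$$\psi(r)=\max\Big\{-M,\ \max_j\big(\kappa(s_j)-M|r-s_j|\big)\Big\}$$

satisfies $\psi\le\kappa$ and $\lambda:=\frac12\mathbb E\psi(v)>0$.

Take $\lceil C\log(1/\varepsilon)\rceil$ projected gradient steps on a ball of small constant radius around the pilot estimate. Accept the last iterate $x$ if

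$$\operatorname{Av}\psi(r(x))uu^T\succeq\lambda I,\qquad\|\nabla f(x)\|^2\le2\lambda\varepsilon .$$

In that case (12) gives $f(x+\delta)\ge f(x)+\nabla f(x)^T\delta+\frac\lambda2\|\delta\|^2\ge f(x)-\varepsilon$ for all $\delta$.

Now apply Lemma 1 to $\psi$ and to $\ell''$. With high probability the matrix check holds throughout the ball, $\frac J2I\preceq\nabla^2f\preceq2MI$ there, and the minimizer over the ball is interior. The gradient then decreases at a linear rate, and $x$ is accepted. □

### 5.2 Lower Bound

A statistic has *order $D$* if it is a finite sum of square-integrable functions, each depending on at most $D$ data points. This includes all polynomials of degree $D$ in the data. It also includes the traces of products of $D$ of the matrices in (15) and their transposes, which approximate the spectral norms for $D$ of order $\log n$.

Let $\mathcal D_0$ be the law of the data under A1 with Gaussian regressors.

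**Theorem 5 (A Hidden Better Optimum)** *Assume A1 and $\gamma_q<0$. There are $\varepsilon,c,C>0$ and, for all $n$ and $N\ge Cn$, a law $\mathcal D_1$ on data sets such that:*

*(i) with high probability, $f^*\ge G_0-\varepsilon$ under $\mathcal D_0$ and $f^*\le G_0-3\varepsilon$ under $\mathcal D_1$;*

*(ii) if $ND^q\le cn^{q+1}$, every statistic $S$ of order $D$ satisfies*

$$|\mathbb E_{\mathcal D_1}S-\mathbb E_{\mathcal D_0}S|^2\le C\,\frac{ND^q}{n^{q+1}}\operatorname{Var}_{\mathcal D_0}S .$$

*Proof* Fix $t$ and $\varepsilon>0$ with $\mathbb E\phi_q(v,t)=G_0-6\varepsilon$. For fixed $v$ and $m\in\mathbb R^{2q+2}$, let

$$U(m)=\inf\big\{\mathbb E_g\,\ell(v-tg)h(g):\ h\ge0\text{ bounded},\ \ \mathbb E\,h(g)\mathrm{He}_j(g)=m_j\ \ (0\le j\le2q+1)\big\}.$$

This function is convex, positively homogeneous, and at least $m_0\min\ell$. It is finite near $m^\circ=(1,0,\dots,0)$, because small bounded perturbations of $h=1$ move the moments in every direction.

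Hence $U$ has a subgradient $\lambda$ at $m^\circ$, and homogeneity gives $U(m^\circ)=\lambda_0$ and $U(m)\ge\lambda^Tm$. Since $h$ is arbitrary, $\sum_j\lambda_j\mathrm{He}_j(s)\le\ell(v-ts)$ for all $s$. A polynomial of odd degree at least three cannot lie below a function of quadratic growth, so $\lambda_{2q+1}=0$. It follows that $U(m^\circ)\le\phi_q(v,t)$.

Each $v$ therefore has a bounded $h$ with moments $m^\circ$ and cost below $\phi_q(v,t)+\varepsilon$. By lower semicontinuity, the same $h$ works near $v$. Cover a long compact interval by finitely many such neighborhoods, and use $h=1$ outside it. This gives a bounded function $h(v,s)\ge0$ such that

$$\mathbb E_gh(v,g)=1,\qquad\mathbb E_gh(v,g)\mathrm{He}_j(g)=0\ \ (1\le j\le2q+1),\qquad\mathbb E\,\ell(v-tg)h(v,g)\le G_0-4\varepsilon .$$

To generate $\mathcal D_1$, draw $w$ uniformly from the unit sphere. Then draw the pairs $(u_i,v_i)$ independently, with density $h(v,u^Tw)$ relative to their law under $\mathcal D_0$. The value $f(x^\circ+tw)$ has mean at most $G_0-4\varepsilon$ and variance at most $C/N$. Together with Lemma 1, this proves (i).

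The likelihood ratio of $\mathcal D_1$ to $\mathcal D_0$ is $\sum_{A\subset\{1,\dots,N\}}L_A$, where

$$L_A=\mathbb E_w\prod_{i\in A}\big(h(v_i,u_i^Tw)-1\big).$$

Under $\mathcal D_0$ the $L_A$ are mutually orthogonal, and $S$ is orthogonal to those with $|A|>D$. The Hermite expansion of $h(v,\cdot)-1$ starts at degree $2q+2$, so for unit $w,w'$,

$$\big|\mathbb E\,(h(v,u^Tw)-1)(h(v,u^Tw')-1)\big|\le\|h\|_\infty^2\,|w^Tw'|^{2q+2}.$$

Independent uniform unit vectors satisfy $\mathbb E(w^Tw')^{2j}\le(j/n)^j$. Therefore

$$\sum_{1\le|A|\le D}\mathbb EL_A^2\le\sum_{s=1}^D\Big(\frac{eN}s\Big)^s\|h\|_\infty^{2s}\Big(\frac{(q+1)s}n\Big)^{(q+1)s}\le\sum_{s\ge1}\Big(\frac{CND^q}{n^{q+1}}\Big)^s .$$

For small $c$ the series is at most twice its first term. The Cauchy–Schwarz inequality gives (ii). □

Any procedure that always returns a valid lower bound, and that comes within $\varepsilon$ of $f^*$ under $\mathcal D_0$, distinguishes the two laws. By (ii), when $N\le n^{q+1-\zeta}$ with $\zeta>0$, no statistic of order $o(n^{\zeta/q})$ shifts its mean by a fixed fraction of a standard deviation.

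Let $q^*$ be the least $q$ with $\gamma_q>0$. If $q^*\ge2$ and $\gamma_{q^*-1}\neq0$, the exponent $q^*$ of Theorem 4 is optimal in this restricted sense. By contrast, Lemma 1 shows that order $n\log n$ data suffice for local descent from the pilot estimate to *find* the optimum. The additional data are needed only for the proof of optimality.

## 6 Illustrative Examples

*Example 1 (Mildly Non-Log-Concave Noise)*

Let the noise be the equal mixture of $\mathcal N(\pm\beta,1)$. Then $\ell''(r)=1-\beta^2/\cosh^2(\beta r)$, so A2 holds exactly when $\beta>1$. For any regressors, (12) gives

$$\Psi(R,w)\ge\tfrac12\big(\mathbb E\kappa_+(v)-n\,\mathbb E\kappa_-(v)\big)R^2 .$$

At $\beta=1$ one has $\ell''=\tanh^2$, so $\kappa(r)>0$ for $r\ne0$. As $\beta\downarrow1$, the function $\ell''$ converges uniformly, and so does $\kappa$. Hence for any given $n$ there is $\beta>1$ for which Theorem 1(i) applies and $\gamma_1>0$.

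For this same noise, envelope reduction stalls in all sufficiently high dimensions. With Gaussian regressors and $N\ge Cn\log2n$, envelope certificates then have superexponential size in $n$, while Theorem 4 certifies the optimum with a single $n\times n$ matrix.

*Example 2 (The Exponent Is Unbounded)*

Fix $q$, and let $\ell(r)=r^2/2+\cos\omega r+\text{const}$. The vector $(\mathbb Eg,\dots,\mathbb Eg^{2q})$ is interior to the convex hull of the moment curve, since no nonzero nonnegative polynomial has Gaussian mean zero. It is therefore interior to the hull of finitely many nodes, and remains so when the nodes move slightly.

Take $t=\frac12$ and $\omega$ large. For every $v$, the nodes $s_j$ can be moved so that $\cos\omega(v-ts_j)=-1$. The resulting positive quadrature rule is exact to degree $2q$, which gives

$$\mathbb E\phi_q(v,t)-G_0\le\tfrac18-\mathbb E(1+\cos\omega v)\le\tfrac18-e^{-2}<0 .$$

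The middle inequality holds because the noise density is at least $e^{-2}$ times the standard normal density, and $\mathbb E\cos\omega g>0$. Thus $\gamma_q<0$, and $q^*$ can be arbitrarily large.

## 7 Concluding Remarks: Towards Relaxing Sums Rather than Terms

Under the assumptions made here, abundant data do make nonconvex regression tractable for complete methods, as the experiment in [4] suggested. Termwise convex envelopes capture this only below a dimension set by the noise. In higher dimensions, polynomially many data still suffice, provided that the underestimators are added before they are bounded.

Several questions remain:

- Theorem 5 is evidence of hardness for a class of statistics. A reduction from a standard hard problem is not given.
- The borderline cases $\gamma_q=0$ and $\inf\Psi/R^2=0$ are unresolved.
- The exponent in Theorem 3 is crude, and the sharp one is identified only for Gaussian regressors.
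- No numerical study was made. In particular, the convergence condition and $q^*$ were not evaluated for the density used in [4].
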